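# Sharp Failure Probabilities for Meta-Kriging: When a Median of Subset Posteriors Is More Reliable Than the Full Posterior

Claude

*Autonomous unpublished manuscript*

## 1 Part A: Failure Probabilities of Meta-Posteriors

Meta-kriging splits $N=nK$ spatial observations into $K$ subsets, fits a Gaussian process to each, and reports a geometric median of the $K$ posteriors. In their web appendix, Guhaniyogi and Banerjee (2018), henceforth GB, analyze it for a Matérn prior of smoothness $\nu$ and for its tapered version. Their criterion is the probability that the reported distribution lies at Wasserstein distance more than $\epsilon$ from the true surface. For fixed $\epsilon$, their bound has the form $\exp(-cK\log n)$.

We determine how small this probability really is. The setting is random design in dimension $d$, with Gaussian noise, fixed hyperparameters, and a prior and true surface both of smoothness at least $d/2$.

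The analysis has two steps. In the first, we show that a single posterior is not exponentially consistent. Its failure exponent, meaning minus the logarithm of the failure probability, has order $n^\gamma$, where

$$\gamma=\frac{2\nu+d}{2\nu+2d}<1 .$$

The cause is a small region that is nearly empty of locations, inside which a few noisy observations control the fit. We find the exponent up to a factor $1+o(1)$. For the Whittle kernel with uniform design on the two-dimensional torus, its constant is determined by the fundamental frequency of a clamped circular plate.

In the second step we treat the meta posterior. The Wasserstein median has exponent of order $Kn^\gamma$, which is $K^{1-\gamma}$ times that of the posterior given all $N$ observations. The kernel median used in computation behaves differently. When the true surface has smoothness at least $(2\nu+d)/4$ and $n,K\to\infty$, its exponent exceeds that of the full posterior if $\nu<d$, and can be smaller if $\nu>d$.

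Upper bounds for a single posterior or its mean are given by van der Vaart and van Zanten (2011), Fischer and Steinwart (2020) and Rosa (2025). Castillo (2008) bounds contraction rates from below, and Hadji et al. (2022) obtain optimal rates for distributed posteriors. That medians boost confidence is known from Minsker (2015), Minsker et al. (2014) and Hsu and Sabato (2016). Mourtada (2022) studies the effect of rare degenerate designs on linear least squares. We know of no earlier determination of the failure exponents found here.

The idea that a hole in a random point cloud governs a rare event comes from the theory of Lifshitz tails (Donsker and Varadhan, 1975; Sznitman, 1998; Kaleta and Pietruska-Pałuba, 2019), from which we also borrow coarse graining. Those works concern generators of Markov processes. The operator here has order $2\nu+d$, so we give a direct argument.

### 1.0.1 Notations

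The domain is $D=[0,1]^d$, and $m=\nu+d/2$. We assume the following throughout.

(a) The observations are $y_i=w_0(s_i)+e_i$. The errors $e_i\sim N(0,1)$ and the locations $s_i\sim Q$ are all independent. The density $h$ of $Q$ is bounded away from $0$ and $\infty$ on $D$.

(b) The prior is a centered stationary Gaussian process. Its covariance $\kappa$ has Fourier transform $\hat\kappa(\xi)=\int e^{-i\xi's}\kappa(s)\,ds\asymp(1+|\xi|^2)^{-m}$.

The Matérn kernel satisfies (b). So does its product with any fixed taper whose spectral density is $O((1+|\xi|^2)^{-m})$, which includes the tapers allowed by GB. Indeed, the spectral density of the product is a convolution. For the upper bound, one of its two arguments has length at least $|\xi|/2$. For the lower bound, restrict the taper's argument to a fixed ball.

**Smoothness of the true surface:**

As in GB, $H^\chi$ and $S^\chi$ denote Hölder and $L_2$-Sobolev spaces. Our last assumption is:

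(c) $w_0\in H^\chi(D)\cap S^\chi(D)$, and $\min(\nu,\chi)\ge d/2$.

GB require strict inequality in (c), with $d=2$. Put

$$b=\frac d{2m}\le\frac12,\qquad \gamma=\frac1{1+b},\qquad \theta=2(1-\gamma)=\frac d{\nu+d},\qquad r_n=n^{-\min(\nu,\chi)/(2m)}.$$

Here $r_n$ is the usual contraction rate, and $n^b\le nr_n^2\le n^{1-b}=o(n^\gamma)$.

**Distances between probability measures:**

Let $\|\cdot\|_2$ be the norm of $L_2(Q)$, and let $d_W$ be the associated 1-Wasserstein distance. Define

$$W(\pi)=d_W(\pi,\delta_{w_0})=\int\|w-w_0\|_2\,d\pi(w),\qquad R(\pi,u)^2=\int\|w-u\|_2^2\,d\pi(w).$$

A posterior based on $n$ observations is denoted by $p$, and its mean by $\hat w$. Thus $\|\hat w-w_0\|_2\le W(p)\le R(p,w_0)$. The reproducing kernel Hilbert space $\mathcal H$ of the prior is $S^m(\mathbb R^d)$, with $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat\kappa$.

**Framework:**

Let $p_1,\dots,p_K$ be the subset posteriors. We consider two medians, with ties resolved in any measurable way.

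The *Wasserstein median* $\pi^W$ is any minimizer of $\sum_kd_W(p_k,\pi)$ over probability measures $\pi$. We use only that it does at least as well as every point mass.

The *kernel median* $\pi^\rho$ uses $\rho(w,w')=\exp(-\|w-w'\|_2^2)$, the function-space form of the kernel used in meta-kriging. Embed each measure as $\int\rho(w,\cdot)\,d\pi(w)$ in the Hilbert space of $\rho$, whose norm is $\|\cdot\|_\rho$. Take the geometric median there, and let $d_k$ be its distance from $p_k$. If some $d_k=0$, then $\pi^\rho=p_k$. Otherwise the first-order condition gives

$$\pi^\rho=\sum_k\alpha_kp_k,\qquad \alpha_k=d_k^{-1}\Big/\sum_ld_l^{-1}.\tag{1}$$

Constants $c,C>0$ may depend on the model and on a fixed $\epsilon$, but never on $n$, $K$ or $t$.

### 1.1 Results

We begin with the whole tail for one posterior. Let $\lambda_n(t)=\max\{1,\min\{n,(n/t^2)^\gamma\}\}$ and

$$J_n(t)=t^2\lambda_n(t)=\begin{cases}nt^2,&t\le n^{-b/2},\\ n^\gamma t^\theta,&n^{-b/2}\le t\le\sqrt n,\\ t^2,&t\ge\sqrt n.\end{cases}$$

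**Theorem 1.1** *Assume (a)–(c). For all large $n$ and all $t\ge Cr_n$,*

$$e^{-CJ_n(t)}\le P\big[\|\hat w-w_0\|_2>t\big]\le P\big[W(p)>t\big]\le P\big[R(p,w_0)>t\big]\le e^{-cJ_n(t)}.$$

**Remark:** For $d=2$ the tail ceases to be Gaussian at $t=n^{-1/(2\nu+2)}$. This is the threshold in Theorem 1.1 of GB, which comes from van der Vaart and van Zanten (2011). Our upper bound reflects the same balance as theirs. The lower bound shows that the change of regime belongs to the posterior itself.

For fixed $\epsilon$ the exponent can be identified exactly. Define

$$V_n(\epsilon)=\inf\big\{\,n\,Q(f\ne0)+2\|f\|_{\mathcal H}^2:\ f\in\mathcal H,\ \|f\|_2=\epsilon\,\big\}.$$

**Theorem 1.2** *Assume (a)–(c) and fix $\epsilon>0$. As $n\to\infty$,*

$$-\log P[W(p)>\epsilon]=(1+o(1))\,V_n(\epsilon),\qquad V_n(\epsilon)\asymp n^\gamma.$$

*The same holds with $\|\hat w-w_0\|_2$ or $R(p,w_0)$ in place of $W(p)$.*

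**Remark:** The first term of $V_n$ is the cost of nearly emptying the set $\{f\neq0\}$. The second is the cost of the noise that produces the error $f$ when the most harmful number of locations remains there. Neither term depends on $w_0$.

All our proofs also apply on the torus $\mathbb R^d/\mathbb Z^d$, with periodic $w_0$, the periodized kernel, and Fourier series in place of transforms. There $V_n$ reduces to the Faber–Krahn constant

$$F=\inf_f\ |\{f\ne0\}|^{1/b}\ \frac{\int|(-\Delta)^{m/2}f|^2}{\int f^2},$$

where the infimum is over nonzero compactly supported $f\in S^m(\mathbb R^d)$.

**Corollary 1.3** *On the torus, assume (a)–(c), $h\equiv1$, and $|\xi|^{2m}\hat\kappa(\xi)\to a$ as $|\xi|\to\infty$. For fixed $\epsilon>0$,*

$$-\log P[W(p)>\epsilon]\sim\frac1\gamma\Big(\frac{2F\epsilon^2}{ab}\Big)^{1-\gamma}n^\gamma .$$

*In particular, take $d=2$ and the Matérn kernel of GB with $\nu=\phi=1$ and variance $\sigma^2$. The right side is then*

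$$\tfrac32\big(\pi j_0^4/2\big)^{1/3}(n\epsilon/\sigma)^{2/3}\approx8.21\,(n\epsilon/\sigma)^{2/3},$$

*where $j_0^4\approx104.36$ is the first eigenvalue of the clamped unit disc.*

We now turn to the meta posterior.

**Theorem 1.4** *Assume (a)–(c) and fix $\epsilon>0$. As $n\to\infty$, uniformly in $K\ge1$,*

$$(1-o(1))\,\frac K2\,V_n(\epsilon)\le-\log P[W(\pi^W)>\epsilon]\le(1+o(1))\Big(\frac K2+1\Big)V_n(\epsilon).$$

**Remark:** If also $K\to\infty$, the exponent is asymptotic to $KV_n(\epsilon)/2\asymp N^\gamma K^{1-\gamma}$. By Theorem 1.2, the full posterior has exponent of order $N^\gamma$. The median therefore gains even though the likelihood is correct and no observation is contaminated. This compares rare failures, and does not say that the typical error is smaller.

**Theorem 1.5** *Assume (a)–(c) and $\chi\ge m/2$, and fix $\epsilon>0$. For all large $n$ and all $K\ge1$,*

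$$cU_{n,K}\le-\log P[W(\pi^\rho)>\epsilon]\le CU_{n,K},$$

*where*

$$U_{n,K}=\min\Big\{\max\big(n^\gamma K^{\frac{1+\theta}2},\ n^{\frac1{1+\theta}}K\big),\ \max\big(n^{\frac2{2+\theta}}K^{\frac{3\theta}{2+\theta}},\ n^{\frac23}K\big)\Big\}.$$

*If $\nu\le d$, the minimum is attained by the first entry.*

**Remark:** The extra condition holds whenever $\chi\ge\nu$. Suppose $n,K\to\infty$. Then $U_{n,K}=o(Kn^\gamma)$, so the kernel median is less reliable than the Wasserstein median. Next, note that $n^\gamma K^{(1+\theta)/2}=N^\gamma K^{\theta-1/2}$. Hence the kernel median beats the full posterior if $\nu<d$. It loses if $\nu>d$ and $K\le n^{\theta/(1+\theta)}$.

For example, $d=2$, $\nu=\chi=3/2$ and $K=\sqrt N$ give the following orders.

| | Failure exponent |
|---|---|
| Bound stated by GB | $N^{1/2}\log N$ |
| Full posterior | $N^{5/7}$ |
| Kernel median | $N^{9/11}$ |
| Wasserstein median | $N^{6/7}$ |

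## Part B: Proofs of the results

We use four standard facts.

**(F1)** Suppose $\|f\|_2=1$ and $\|f\|_{\mathcal H}^2\le\lambda$. The Gagliardo–Nirenberg inequalities give $\sup_Df^2\le C\lambda^b$ and $\int_D|\nabla f|^2\le C\lambda^{1/m}$. Partition $D$ into cubes $I$ of side $\ell\le\lambda^{-1/(2m)}$. The Sobolev and Poincaré inequalities on each cube give

$$\sum_I\ell^d(\operatorname{osc}_If)^2\le C(\ell^2\lambda^{1/m}+\ell^{2m}\lambda)\le C\ell^2\lambda^{1/m}.$$

**(F2)** The $j$th eigenvalue of the prior covariance on $L_2(Q)$ is at most $Cj^{-1/b}$. The $\mathcal H$-ball of radius $x$ has a $\tau$-net in $L_2(Q)$ of log-cardinality at most $C(x/\tau)^{2b}$ (Edmunds and Triebel, 1996, Chapter 3).

**(F3)** There is $g_n\in\mathcal H$ with $\sup_D|g_n-w_0|\le r_n$ and $\|g_n\|^2_{\mathcal H}\le Cnr_n^2$. It is obtained by convolution with a band-limited kernel (van der Vaart and van Zanten, 2011, Lemma 4).

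**(F4)** For each $\lambda\ge1$, dilating a smooth bump gives $f_1,f_2,f_3$ with disjoint supports such that $\|f_i\|_2=1$, $Q(f_i\ne0)\le\lambda^{-b}/2$ and $\|f_i\|_{\mathcal H}^2\le C\lambda$.

Define

$$v(\lambda)=\inf\{Q(f\ne0):\|f\|_2=1,\ \|f\|_{\mathcal H}^2\le\lambda\}.$$

By (F1), $v(\lambda)\ge c\lambda^{-b}$. By (F4), $v(\lambda)\le C\lambda^{-b}$ for large $\lambda$. Therefore

$$V_n(\epsilon)=\inf_\lambda\{nv(\lambda)+2\lambda\epsilon^2\}\asymp n^\gamma,\qquad x^2V_n(\epsilon)\le V_n(x\epsilon)\le V_n(\epsilon)\quad(0<x\le1).\tag{2}$$

We also have $J_n(r_n)=nr_n^2$, and $x^\theta J_n(t)\le J_n(xt)\le x^2J_n(t)$ for $x\ge1$.

The design enters through the quantities

$$\Lambda_\eta=\inf_{\|f\|_2=1}\Big\{\|f\|_{\mathcal H}^2+\eta\sum_{i=1}^nf(s_i)^2\Big\},\qquad0<\eta\le1.$$

For every design, $c\le\Lambda_\eta\le\Lambda_1\le Cn$. The last bound follows by testing a function equal to one on $D$.

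Let $\kappa_s=\kappa(\cdot-s)$, let $A=\sum_i\kappa_{s_i}\otimes\kappa_{s_i}$ act on $\mathcal H$, and let $\iota:\mathcal H\to L_2(Q)$ be restriction. Then $\|\iota(I+\eta A)^{-1}\iota^*\|=1/\Lambda_\eta$.

**Lemma 1.6** *Let the data be generated by a surface $w_*$, and let $g\in\mathcal H$ satisfy $\sup_D|g-w_*|\le r_n$. Put $\Delta_n^2=C(nr_n^2+\|g\|_{\mathcal H}^2)/\Lambda_1$. For every design, every $\eta\in(0,1]$ and every $x>0$,*

$$P[R(p,w_*)>\Delta_n+x\mid s_1,\dots,s_n]\le\exp\Big(-\frac{2\Lambda_\eta x^2}{1+4\eta}\Big).$$

*Moreover, $R(p,\hat w)^2\le C\Lambda_1^{b-1}$.*

**Proof** By conjugacy, $\hat w=(I+A)^{-1}\sum_iy_i\kappa_{s_i}$, and the posterior covariance is $\iota(I+A)^{-1}\iota^*$. By (F2), its trace satisfies

$$R(p,\hat w)^2\le\sum_j\min(\Lambda_1^{-1},Cj^{-1/b})\le C\Lambda_1^{b-1}\le Cnr_n^2/\Lambda_1.$$

Write $\hat w=\bar w+Z$, where $Z=(I+A)^{-1}\sum_ie_i\kappa_{s_i}$. The function $u=\bar w-g$ minimizes

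$$\sum_i(w_*-g-u)(s_i)^2+\|u+g\|_{\mathcal H}^2.$$

This minimization is an orthogonal projection in $\mathbb R^n\times\mathcal H$. Hence

$$\Lambda_1\|u\|_2^2\le\sum_iu(s_i)^2+\|u\|_{\mathcal H}^2\le nr_n^2+\|g\|_{\mathcal H}^2.$$

Also $\|g-w_*\|_2^2\le r_n^2\le Cnr_n^2/\Lambda_1$.

The covariance of $Z$ is $\Sigma=\iota A(I+A)^{-2}\iota^*$. Its trace is at most that of the posterior covariance. Since $z(1+\eta z)/(1+z)^2\le\frac14+\eta$ for $z\ge0$, we have $\|\Sigma\|\le(\frac14+\eta)/\Lambda_\eta$. Gaussian concentration bounds the probability of $\|Z\|_2>\sqrt{\operatorname{tr}\Sigma}+x$ by $\exp(-x^2/(2\|\Sigma\|))$. The triangle inequality finishes the proof. ∎

The next lemma passes from a function that is small outside a set to one that vanishes on most of the complement. Truncating its values is not available in higher-order Sobolev spaces, so we argue by compactness.

**Lemma 1.7** *For every $\eta\in(0,1)$ there are $\delta_*,\lambda_*>0$ with the following property. If $\lambda\ge\lambda_*$, $\|f\|_2=1$, $\|f\|_{\mathcal H}^2\le\lambda$, and a Borel set $B\subset D$ satisfies $\int_{D\setminus B}f^2dQ\le\delta_*$, then*

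$$Q(B)\ge(1-\eta)\,v((1+\eta)\lambda).$$

**Proof** Otherwise there are counterexamples $(f_j,B_j,\lambda_j)$ with $\lambda_j\to\infty$ and $\int_{D\setminus B_j}f_j^2dQ\to0$. We pass to subsequences freely.

*Rescaling.* Put $L_j=\lceil\lambda_j^{1/(2m)}\rceil$ and $D_j=L_jD$. Replace $f_j$ by $L_j^{-d/2}f_j(\cdot/L_j)$, replace $B_j$ by $L_jB_j$, and replace $Q$ by the measure $Q_j$ with density $h(\cdot/L_j)$. The form $\lambda_j^{-1}\|\cdot\|_{\mathcal H}^2$ becomes

$$E_j(f)=\int a_j|\hat f|^2,\qquad c|\xi|^{2m}\le a_j(\xi)\le C(1+|\xi|^2)^m.$$

We now have $E_j(f_j)\le1=\int f_j^2dQ_j$ and $Q_j(B_j)\le(1-\eta)v_j$, where $v_j=L_j^dv((1+\eta)\lambda_j)\asymp1$. To contradict the definition of $v$, it suffices to construct $g_j$ with

$$0<E_j(g_j)\le(1+\eta)\int g_j^2dQ_j,\qquad|\{g_j\ne0\}\cap(D_j\setminus B_j)|\to0.\tag{3}$$

*Removing high frequencies.* Let $\Pi_M$ be the projection onto frequencies $|\xi|\le M$. Assume that $e(M)=\lim_jE_j(\Pi_Mf_j)$ exists for each integer $M$. Choose $M_j\to\infty$ so slowly that $F_j=\Pi_{M_j}f_j$ satisfies $E_j(F_j)\to\sup_Me(M)$. Then $E_j(F_j)\le1$, $\|F_j-f_j\|_{L_2(\mathbb R^d)}\to0$, and

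$$\lim_{M\to\infty}\limsup_j\|F_j-\Pi_MF_j\|_{S^m(\mathbb R^d)}=0.$$

Fix an integer $l>m$. The function $\Pi_MF_j$ is bounded in $L_2(D_j)$, and its derivatives of order $l$ have $L_2$ norm at most $CM^{l-m}$. Hence $\|\Pi_MF_j\|_{S^l(D_j)}\le C_M$.

Let $\mathcal E_j$ restrict a function to $D_j$ and then extend it to $\mathbb R^d$ by Stein's operator (Stein, 1970, Chapter VI). This extension is bounded on $L_2$ and on $S^l$, uniformly in $j$. By interpolation, $\mathcal E_j$ is uniformly bounded on $S^m$. On the torus, take $\mathcal E_j$ to be the identity.

It follows that, whenever $\psi_j$ and its derivatives up to order $l$ are bounded by a fixed constant,

$$\mathcal E_j(\psi_jF_j)=x_j+x_j',\qquad\|x_j\|_{S^l}\le C_M,\qquad\limsup_j\|x_j'\|_{S^m}\le\omega(M),\tag{4}$$

where $\omega(M)\to0$ as $M\to\infty$. In particular, $u_j=\mathcal E_jF_j$ is bounded in $S^m$.

*Removing small pieces.* Let $\varphi_z=\varphi(\cdot-z)$, $z\in\mathbb Z^d$, be a nonnegative, smooth, compactly supported partition of unity. For $\tau>0$ put

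$$Z_j=\{z:\sup_{\operatorname{supp}\varphi_z}|u_j|>\tau\},\qquad\psi_j=\sum_{z\notin Z_j}\varphi_z.$$

Local Sobolev embedding gives $\#Z_j\le C/\tau^2$. Since $|\psi_ju_j|\le\min(\tau,|u_j|)$, we have

$$\int_{D_j}(\psi_jF_j)^2\le\tau^2|B_j|+o(1)\le C\tau^2+o(1).$$

Splitting frequencies at a level $M'\ge1$ and using (4) gives

$$\limsup_j\|\mathcal E_j(\psi_jF_j)\|_{S^m}\le C(M')^m\tau+C_M(M')^{m-l}+\omega(M).$$

Choose $M$, then $M'$, then $\tau$, so that the right side is below a prescribed $\eta'>0$.

*Replacing the remaining pieces.* We may assume that $Z_j=\{z_{1j},\dots,z_{qj}\}$ with $q$ fixed. By (4) and Rellich's theorem, we may also assume that each $(\varphi_{z_{ij}}u_j)(\cdot+z_{ij})$ converges in $S^m$ to a compactly supported function $f^{(i)}$. Set

$$g_j=F_j-\mathcal E_j(\psi_jF_j)+\sum_{i=1}^q\big\{f^{(i)}(\cdot-z_{ij})-\varphi_{z_{ij}}u_j\big\}.$$

Eventually $\|g_j-F_j\|_{S^m}\le\eta'$. For small $\eta'$ this gives the first part of (3).

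On $D_j$ we have $g_j=\sum_if^{(i)}(\cdot-z_{ij})$. Put $Y_{ij}=(D_j\setminus B_j)-z_{ij}$. Then $\int_{Y_{ij}}(f^{(i)})^2\to0$, so for every $x>0$,

$$\limsup_j|\{f^{(i)}\ne0\}\cap Y_{ij}|\le|\{0<|f^{(i)}|\le x\}|.$$

Letting $x\to0$ gives the second part of (3). ∎

**Lemma 1.8** *Fix $\eta\in(0,1/4]$. There is $c_\eta>0$ such that, for large $n$ and all $\lambda_*\le\lambda\le c_\eta n$,*

$$P[\Lambda_\eta<\lambda]\le2\exp\{-(1-2\eta)\,n\,v((1+\eta)\lambda)\}.$$

**Proof** Fix a small $\delta>0$. Partition $D$ into cubes of side $1/\lceil\lambda^{1/(2m)}/\delta\rceil$. Let $B$ be the union of the cubes $I$ that contain fewer than $\delta nQ(I)$ locations. On any other cube,

$$\int_If^2dQ\le\frac2{\delta n}\sum_{s_i\in I}f(s_i)^2+2Q(I)(\operatorname{osc}_If)^2.$$

Suppose $\Lambda_\eta<\lambda$. By (F1), some $f$ with $\|f\|_2=1$ and $\|f\|_{\mathcal H}^2\le\lambda$ then satisfies

$$\int_{D\setminus B}f^2dQ\le\frac{2\lambda}{\eta\delta n}+C\delta^2.$$

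This is at most $\delta_*$ if first $\delta$ and then $c_\eta\le1$ are chosen small. Lemma 1.7 gives $Q(B)\ge x:=(1-\eta)v((1+\eta)\lambda)$.

Put $\beta=1-\delta+\delta\log\delta$. For a fixed union of cubes $B_0$, the binomial Chernoff bound gives $P[B=B_0]\le e^{-\beta nQ(B_0)}$. Summing over $B_0$,

$$P[Q(B)\ge x]\le e^{-(1-\delta)\beta nx}\prod_I\big(1+e^{-\delta\beta nQ(I)}\big).$$

There are at most $C_\delta\sqrt n$ cubes, and each has $nQ(I)\ge c_\delta\sqrt n$. The product is therefore at most $2$ for large $n$. Finally, $(1-\delta)\beta\ge1-\eta$ for small $\delta$. ∎

Take $\eta=1/4$, and use the deterministic bound $\Lambda_1\ge c$ for bounded $\lambda$. For large $n$ we obtain

$$P[\Lambda_1<c\lambda]\le2\exp(-cn\lambda^{-b}),\qquad1\le\lambda\le n,\tag{5}$$

and this probability is zero at $\lambda=1$. In particular, a sample of size $q$ has $\Lambda_1\ge cq$ with probability tending to one. After decreasing $c$, that probability is at least $3/4$ for every $q\ge1$.

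The next lemma moves the posterior to a prescribed place.

**Lemma 1.9** *Fix $\eta\in(0,1)$. For large $n$ and all $t\ge C_\eta r_n$, there are orthonormal $f_1,f_2,f_3\in L_2(Q)$ with*

$$P[R(p,w_0+tf_i)\le\eta t]\ge e^{-C_\eta J_n(t)},\qquad i=1,2,3.$$

**Proof** Let $\lambda=\lambda_n(t)$ and $q=\min(n,\lceil M\lambda\rceil)$, where $M$ is a large constant. Take the functions of (F4), with parameter $\lambda$ if $q<n$ and with parameter $1$ if $q=n$. Let $f$ be one of them. For $n\ge M$,

$$\|f\|_{\mathcal H}^2/q\le C/M,\qquad(n-q)\,Q(f\ne0)\le J_n(t).$$

The second bound holds because $q<n$ implies $\lambda\ge(n/t^2)^\gamma$.

Require the last $n-q$ locations to avoid $\{f\ne0\}$. Require the first $q$ to give $\Lambda_1\ge cq$ and $\sum_{i\le q}f(s_i)^2\le4q$. By (5) and Markov's inequality, such designs have probability at least $\frac12e^{-2J_n(t)}$.

Fix such a design, and apply Lemma 1.6 with $w_*=w_0+tf$ and $g=g_n+tf$. Under $w_*$, with probability at least $1/2$,

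$$R(p,w_*)^2\le C\,\frac{nr_n^2+t^2\|f\|_{\mathcal H}^2}q\le Ct^2\Big(\frac{nr_n^2}{J_n(t)}+\frac1M\Big)\le\eta^2t^2,$$

provided $M$ and $C_\eta$ are large.

Under $w_0$, the likelihood ratio of $w_*$ to $w_0$ has second moment $\exp(t^2\sum_if(s_i)^2)\le e^{4qt^2}$. By Cauchy–Schwarz, the same event has probability at least $\frac14e^{-4qt^2}$ under $w_0$. Since $qt^2\le2MJ_n(t)$, the lemma follows. ∎

**Proof of Theorem 1.1** For the lower bound, apply Lemma 1.9 at $3t$ with $\eta=1/2$.

For the upper bound, let $\lambda=\lambda_n(t)$. On $\{\Lambda_1\ge c\lambda\}$, Lemma 1.6 with $g=g_n$ has $\Delta_n^2\le Ct^2nr_n^2/J_n(t)\le t^2/4$. It therefore bounds the conditional probability by $e^{-cJ_n(t)}$.

The complementary event is empty if $\lambda=1$. If $\lambda>1$, then $\lambda\le(n/t^2)^\gamma$, so $n\lambda^{-b}\ge J_n(t)$ and (5) applies. ∎

**Proof of Theorem 1.2** Write $V=V_n(\epsilon)$ and fix a small $\eta>0$.

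*Upper bound on the probability.* Put $\lambda_i=xn^\gamma(1+\eta)^i$. Choose the constant $x$ so small that $nv(\lambda_1)\ge V$. Then choose a fixed integer $L$ with $2\lambda_L\epsilon^2\ge V$.

On $\{\Lambda_\eta\ge\lambda_0\}$, Lemma 1.6 with $g=g_n$ has $\Delta_n=o(1)$. For $0\le i<L$, Lemmas 1.6 and 1.8 give

$$P[R(p,w_0)>\epsilon,\ \lambda_i\le\Lambda_\eta<\lambda_{i+1}]\le2\exp\{-(1-2\eta)nv(\lambda_{i+2})-2(1-5\eta)\lambda_i\epsilon^2\}.$$

By (2), this is at most $2e^{-(1-C\eta)V}$. The same bound holds for the contribution of $\{\Lambda_\eta<\lambda_0\}$ by Lemma 1.8, and for that of $\{\Lambda_\eta\ge\lambda_L\}$ by Lemma 1.6. Sum these finitely many terms, then let $n\to\infty$ and $\eta\to0$.

*Lower bound on the probability.* Choose $f$ with $\|f\|_2=1$ and $nQ(f\ne0)+2\epsilon^2\|f\|_{\mathcal H}^2\le V+1$. Put $q=\lceil\|f\|_{\mathcal H}^2\rceil$. Then $q\asymp n^\gamma$ and $Q(f\ne0)\to0$.

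The last $n-q$ locations avoid $\{f\ne0\}$ with probability at least $\exp\{-(1+o(1))nQ(f\ne0)\}$. Condition on any such values of them. All estimates below are uniform in these values.

Write $A=A'+A''$, where $A''$ comes from the first $q$ locations, and put $T=\iota^*\iota$. Since $T$ is compact, some $\varphi$ minimizes $\langle\varphi,(I+A')\varphi\rangle_{\mathcal H}$ subject to $\|\varphi\|_2=1$. Testing $f$ shows that the minimum $\lambda'$ is at most $q$. Moreover, $(I+A')\varphi=\lambda'T\varphi$.

Put $u=(I+A)^{-1}T\varphi$ and $u_0=\varphi/(\lambda'+q)$. Then

$$\langle Z,\varphi\rangle_2=\sum_ie_iu(s_i),\qquad(I+A)(u-u_0)=(qT-A'')u_0.$$

By (5) applied to the first $q$ locations, $I+A\succeq c(I+qT)$ with probability tending to one. On that event,

$$\sum_i(u-u_0)(s_i)^2\le C\|(I+qT)^{-1/2}(A''-qT)u_0\|_{\mathcal H}^2.\tag{6}$$

The vector on the right is a sum of $q$ independent centered terms. For $s\in D$, (F1) gives

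$$\|(I+qT)^{-1/2}\kappa_s\|_{\mathcal H}^2=\sup_g\frac{g(s)^2}{\|g\|_{\mathcal H}^2+q\|g\|_2^2}\le Cq^{b-1}.$$

Hence the right side of (6) has expectation at most $Cq^b\|u_0\|_2^2=o(1/q)$.

Next, $\sum_{i\le q}\varphi(s_i)^2$ has mean $q$, and by (F1) its variance is at most $Cq^{1+b}$. Combining this with (6), we have with probability tending to one

$$\sum_iu(s_i)^2\ge(1-\eta)\frac q{(\lambda'+q)^2}\ge\frac{1-\eta}{4q}.$$

Given such a design, $\langle\hat w-w_0,\varphi\rangle_2$ is normal with at least this variance. Whatever its mean, its absolute value exceeds $\epsilon$ with probability at least $\exp\{-(1+C\eta)2q\epsilon^2\}$. Multiplying the probabilities gives $P[\|\hat w-w_0\|_2>\epsilon]\ge e^{-(1+C\eta)V}$ for large $n$. ∎

**Proof of Corollary 1.3** For periodic $f$ with Fourier coefficients $f_k$, let $E(f)=\sum_k|2\pi k|^{2m}|f_k|^2$. For every $\eta>0$,

$$\big|a\|f\|_{\mathcal H}^2-E(f)\big|\le\eta E(f)+C_\eta\|f\|_2^2.$$

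We claim that $v(\lambda)\sim(F/(a\lambda))^b$. The general formula then follows by minimizing in (2).

For the upper bound on $v$, dilate a near minimizer of $F$ into a small ball and periodize it. Its periodic and Euclidean squared $S^m$ norms differ by $O(\|f\|_2^2)$. This follows from Poisson summation, since the kernel of $(1-\Delta)^m$ is smooth and rapidly decreasing away from the origin.

For the lower bound, take a smooth $\vartheta$ supported in a ball of radius $1/4$, with $\int\vartheta^2=1$. Given periodic $f$ with $\|f\|_2=1$, put $g_z=\vartheta(\cdot-z)f$ on $\mathbb R^d$. Then $|\{g_z\ne0\}|\le Q(f\ne0)$ and $\int_D\int g_z^2\,ds\,dz=1$. Parseval's identity gives

$$\int_D\!\int|(-\Delta)^{m/2}g_z|^2\,ds\,dz=\sum_k\frac{|f_k|^2}{(2\pi)^d}\int|2\pi k+\xi|^{2m}|\hat\vartheta(\xi)|^2d\xi\le(1+\eta)E(f)+C_\eta.$$

The left side is at least $F\,Q(f\ne0)^{-1/b}$, which proves the claim.

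For the stated Matérn kernel, $\hat\kappa(\xi)=8\pi\sigma^2(2+|\xi|^2)^{-2}$, so $a=8\pi\sigma^2$. It remains to show that $F=\pi^2j_0^4$.

Nadirashvili (1995) and Ashbaugh and Benguria (1995) prove that

$$|\Omega|^2\int(\Delta f)^2\ge\pi^2j_0^4\int f^2$$

for bounded open $\Omega\subset\mathbb R^2$ and $f$ in the $S^2$-closure of $C_c^\infty(\Omega)$. Equality holds for the first eigenfunction of a disc.

Let $f\in S^2$ be compactly supported. Its gradient vanishes almost everywhere on $\{f=0\}$. By regularity of Lebesgue measure, $f$ and a quasi-continuous version of $\nabla f$ therefore vanish outside a bounded open set $\Omega$ with $|\Omega|\le|\{f\ne0\}|+\eta$. By Theorem 9.1.3 of Adams and Hedberg (1996), such a function belongs to the closure of $C_c^\infty(\Omega)$. Letting $\eta\to0$ completes the proof. ∎

**Proof of Theorem 1.4** Put

$$z_k=\hat w_k-w_0,\qquad\varsigma=K^{-1}\sum_kR(p_k,\hat w_k),\qquad\Phi(z)=K^{-1}\sum_k\|z-z_k\|_2.$$

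Replacing each $p_k$ by $\delta_{\hat w_k}$ changes the averaged median objective by at most $\varsigma$. Hence

$$\int\Phi(w-w_0)\,d\pi^W(w)\le\inf\Phi+2\varsigma.\tag{7}$$

Fix $\tau>0$. By Lemma 1.6 and (5), each $R(p_k,\hat w_k)$ is bounded by a constant and exceeds $\tau/2$ with probability at most $e^{-c_\tau n}$. If $\varsigma>\tau$, a fixed fraction of them exceed $\tau/2$. A union bound gives, for large $n$,

$$P[\varsigma>\tau]\le e^{-c'_\tau nK}.\tag{8}$$

This is negligible on the scale $Kn^\gamma$. Now fix a small $\eta>0$.

*Upper bound on the probability.* Put $\epsilon'=(1-\eta)\epsilon$ and $X_k=\min(1,\|z_k\|_2^2/\epsilon'^2)$. We use the geometry behind Lemma 2.1 of Minsker (2015).

Consider the radial derivative of $\|z-z_k\|_2$ at $\|z\|_2=t\ge\epsilon'$. It is always at least $-1$. If $\|z_k\|_2<t$, it is at least $(1-\|z_k\|_2^2/t^2)^{1/2}$. In both cases it is at least $1-2X_k$.

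Thus $\sum_kX_k\le(\frac12-\eta)K$ implies

$$\Phi(z)\ge\inf\Phi+2\eta(\|z\|_2-\epsilon')_+.$$

If also $\varsigma\le\eta^2\epsilon$, then (7) gives $W(\pi^W)\le\epsilon$.

Let $V'=V_n(\epsilon')$. For each fixed $x\in(0,1)$, Theorem 1.2 and (2) give $P[X_k>x]\le e^{-xV'+o(V')}$. Summing over a fixed, arbitrarily fine grid of values of $x$ yields $Ee^{V'X_k}\le e^{o(V')}$. By independence,

$$P\Big[\sum_kX_k>(\tfrac12-\eta)K\Big]\le\exp\{-(\tfrac12-\eta-o(1))KV'\}.$$

Combine this with (8) and $V'\ge(1-\eta)^2V_n(\epsilon)$.

*Lower bound on the probability.* By Theorem 1.2 and (2),

$$P[\|z_1\|_2>(1+2\eta)\epsilon]\ge e^{-(1+C\eta)V_n(\epsilon)}.$$

Comparing the penalized least squares criterion at $\hat w_1$ and at $0$ gives $\|\hat w_1\|_{\mathcal H}^2\le\sum_iy_i^2$. This sum is at most $Cn$ except with probability $e^{-n}$.

Put $\tau=\eta^2\epsilon/4$. By (F2), that $\mathcal H$-ball has a $\tau$-net of log-cardinality $O(n^b)=o(n^\gamma)$. So there is a deterministic $z_*$ with $\|z_*\|_2\ge(1+\eta)\epsilon$ and

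$$P[\|z_1-z_*\|_2\le\tau]\ge e^{-(1+C\eta)V_n(\epsilon)}.$$

Suppose this event occurs in each of the first $\lceil(\frac12+\eta)K\rceil$ subsets. The triangle inequality then gives

$$\Phi(z)\ge\Phi(z_*)+2\eta\|z-z_*\|_2-2\tau.$$

If also $\varsigma\le\tau$, then (7) gives $\int\|w-w_0-z_*\|_2\,d\pi^W\le\eta\epsilon/2$, and hence $W(\pi^W)>\epsilon$. The number of subsets used is at most $(1+2\eta)(K/2+1)$. Multiply their probabilities and subtract (8).

In both bounds, let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 1.5** Put $G(t)=\max(n^\gamma t^\theta,\sqrt n\,t)$. This function is increasing and subadditive. For large $n$ it satisfies $G\le J_n$ on $[\epsilon/2,\infty)$.

On $(0,1]$ we have $J_n(s)=\min(n^\gamma s^\theta,ns^2)$, and $KJ_n(1)\ge G(K)$. So there is a unique $s_*\in(0,1]$ with

$$KJ_n(s_*)=G(K/s_*)=:U.$$

Solving this equation for the four pairs of branches gives the four terms of $U_{n,K}$. The crossing value is the minimum, over branches of $J_n$, of the maximum over branches of $G$. Hence $U=U_{n,K}$.

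The crossing for the branch $n^\gamma s^\theta$ occurs at some $s\ge n^{-(1-\theta)/(2+2\theta)}$. If $\nu\le d$, then $\theta\ge1/2$ and this is at least $n^{-b/2}$. That branch is then the active one, which proves the last assertion of the theorem.

Since $\theta\le2/3$, we have $J_n(s_*)=U/K\ge n^{3/5}$. The assumption $\chi\ge m/2$, with (c), gives $nr_n^2\le n^{1/2}$. Consequently $s_*/r_n\to\infty$ and $s_*\sqrt n\to\infty$, uniformly in $K$.

We need three properties of the embedding.

1. Probability measures lie within distance $\sqrt2$ of one another.
2. We have $\|\pi-\delta_u\|_\rho\le\sqrt2R(\pi,u)$.
3. If $p$ is Gaussian and $R(p,w_0)>\epsilon/2$, then
$$\|p-\delta_{w_0}\|_\rho\ge1-\int\rho(w,w_0)\,dp(w)\ge\frac{1-e^{-\epsilon^2/8}}{12}=:c_\epsilon.$$

The first two follow directly from the form of $\rho$. The third follows from the Paley–Zygmund inequality, because $E\|X\|^4\le3(E\|X\|^2)^2$ for Gaussian $X$.

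*Upper bound on the probability.* Write $R_k=R(p_k,w_0)$. Let $s=xs_*$, where $x>0$ is a small constant depending on $\epsilon$. By Theorem 1.1, the probability that more than $K/4$ of the $R_k$ exceed $s$ is at most $2^Ke^{-cKJ_n(s)/4}\le e^{-c'U}$.

Suppose this does not happen. Comparing the median objective with its value at $\delta_{w_0}$ gives $\|\pi^\rho-\delta_{w_0}\|_\rho\le3\sqrt2s$. Hence at least $3K/4$ of the $d_k$ are at most $6s$. By property 3, $d_k\ge c_\epsilon/2$ whenever $R_k>\epsilon/2$.

If some $d_k=0$, it follows that $W(\pi^\rho)\le\epsilon/2$. Otherwise, put $Y_k=R_k1\{R_k>\epsilon/2\}$. Formula (1) gives

$$W(\pi^\rho)\le\frac\epsilon2+\frac{16s}{c_\epsilon K}\sum_kY_k.$$

For small $x$, failure therefore forces $\sum_kY_k\ge K/s_*$. By subadditivity, it forces $\sum_kG(Y_k)\ge U$.

Theorem 1.1 gives $P[G(Y_k)>y]\le e^{-cy}$ for all $y\ge0$, so $Ee^{cG(Y_k)/2}\le2$. The last event thus has probability at most $2^Ke^{-cU/2}\le e^{-c'U}$.

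*Lower bound on the probability.* If $K<400$, require $W(p_k)>\epsilon$ for every $k$. This implies $W(\pi^\rho)>\epsilon$. Its probability is at least $e^{-Cn^\gamma}\ge e^{-CU}$, since $U\ge G(1)=n^\gamma$.

Now let $K\ge400$. Put $M=(1+200\epsilon)K/s_*$ and $t=\min(M,\sqrt n)$. Choose an integer $j$ between $\lceil M/t\rceil$ and $\lceil M/t\rceil+2$ such that $3$ divides $K-j$. For large $n$,

$$t>\epsilon,\qquad j\le K/100,\qquad jJ_n(t)\le4G(M)\le CU.$$

Require $j$ specified subsets to have $W(p_k)>t$. Divide the others into three equal groups. In group $i$, require $R(p_k,w_0+s_*f_i)\le s_*/150$, with $f_i$ from Lemma 1.9. By that lemma and Theorem 1.1, all these requirements hold with probability at least $e^{-CU}$.

The embedded point masses at $w_0+s_*f_i$ form an equilateral triangle of side $\ell=(2-2e^{-2s_*^2})^{1/2}\ge s_*$. Each grouped posterior is within $\ell/100$ of its vertex. At any point within $\ell/50$ of a vertex, the median objective exceeds its value at the centroid by at least

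$$\frac{K-j}3\,(2-\sqrt3-0.12)\,\ell-j\ell>0.$$

The median is therefore not such a point, and $d_k\ge s_*/100$ for every grouped posterior.

If the median coincides with one of the $j$ remaining posteriors, then $W(\pi^\rho)>t>\epsilon$. Otherwise, by (1) and property 1, their total weight is at least

$$\frac{j/\sqrt2}{j/\sqrt2+100K/s_*}\ge\frac{js_*}{200K}.$$

Hence $W(\pi^\rho)\ge jts_*/(200K)\ge Ms_*/(200K)>\epsilon$. ∎
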